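# Stationary Gaussian Processes with Linear-Size Sparse Representations Are Sums of Modulated One-Dimensional Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an additive Matérn Gaussian process (GP) of half-integer smoothness, the kernel functions centered at $n$ scattered points are spanned by $O(n)$ kernel packets, of which only $O(1)$ overlap at any input. We determine all continuous stationary covariances on $\mathbb R^D$ that have such a representation on every bounded domain. They are exactly the finite sums of terms $e^{\mathrm i\omega\cdot t}g(a\cdot t)$, where $g$ is a positive definite exponential spline of one variable. No smoothness or piecewise structure is assumed.

The necessity is quantitative. If a continuous stationary covariance is not a finite sum of modulated one-dimensional covariances, then on some open set of $n$-point designs, overlap $q$ requires at least $n^{1+1/(4q^2)}/(30000q^4)$ packets. The same bound holds for approximations whose size and overlap do not depend on the accuracy. It also holds for nonlinear, adaptive, real-arithmetic methods that return the exact posterior mean after reading $q$ stored numbers. In particular, for $D\ge2$, no continuous, strictly positive definite stationary kernel has bounded overlap and size $n^{1+o(1)}$ on all designs. Products of half-integer Matérn kernels attain size $n^{1+\varepsilon}$ with bounded overlap for every $\varepsilon>0$, so this threshold is sharp.

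## 1. Introduction

Additive GPs are standard priors in high-dimensional regression and Bayesian optimization (Gilboa et al. 2015, Kandasamy et al. 2015). Zou, Chen and Ding (2023) showed that, for Matérn components of half-integer smoothness, the posterior at a new input is determined by a vector of length $O(n)$ with $O(1)$ nonzero entries. These entries are values of the kernel packets (KPs) of Chen, Ding and Tuo (2022). Once they are located, the acquisition function costs $O(1)$ operations, with no approximation and on any scattered design.

Zou et al. suggest that their approach should extend to other covariances. The question matters because an additive prior cannot express interactions. Ding, Tuo and Zou (2024) have since constructed KPs for state space models, and multidimensional packets for additive and product kernels. Interpolation methods give constant-time approximate prediction, with a size that grows with the accuracy (Pleiss et al. 2018). These constructions leave open whether additivity is needed for an exact representation of linear size.

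We prove that, for continuous stationary kernels, it is needed. The only freedom left is to choose the directions of the one-dimensional components and to multiply them by plane waves. We also identify which components are allowed, and construct the representation for all of them. Our packets may be arbitrary functions: they need not be continuous, independent, or combinations of kernel functions.

The closest lower bounds concern orthogonal range counting (Pătraşcu 2007, 2011), which corresponds to a product of step functions. For that problem they are quantitatively stronger than ours, and our counting lemma adapts their idea of encoding many queries at once. Our sparse representations are linear data structures in the sense of Dvir et al. (2019). Basit et al. (2021) relate almost linear incidence bounds to linear geometry in o-minimal structures. The difficulty here is that the kernel is only continuous, so its singularities could be curved or fractal. We show that sparsity forces them onto locally finitely many hyperplanes, and that the jump across each hyperplane does not change where it meets the others. Positive definiteness then confines the spectral measure to finitely many lines.

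## 2. Background

This section fixes notation and defines the representations under study.

### 2.1. Gaussian Processes

Let $k(x-x')$ be the covariance of a real, centered, stationary GP on $\mathbb R^D$, with $k$ continuous. By Bochner's theorem, $k(t)=\int e^{\mathrm i\xi\cdot t}\,dF(\xi)$ for a finite positive measure $F$, the spectral measure.

Inputs lie in a nonempty open set $\mathcal X$. For a design $X=(x_1,\dots,x_n)\in\mathcal X^n$, let $k(x,X)$ be the row vector with entries $k(x-x_j)$. For a finite set $Z$, let $k(Z,X)$ be the matrix with rows $k(z,X)$, $z\in Z$. Given observations $Y$ with noise variance $\sigma^2>0$, put $R=[k(X,X)+\sigma^2I]^{-1}$. The posterior mean and variance are
$$\mu_n(x)=k(x,X)\alpha,\qquad s_n(x)=k(0)-k(x,X)\,R\,k(x,X)^T,$$
where $\alpha=RY$ ranges over all of $\mathbb R^n$. We write $[N]=\{1,\dots,N\}$.

### 2.2. Sparse Representations

**Definition 1.** Fix a design $X\in\mathcal X^n$ and positive integers $N$ and $q$.

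1. An *$(N,q)$-representation* is a matrix $B\in\mathbb R^{N\times n}$ and a map $\phi:\mathcal X\to\mathbb R^N$ such that each $\phi(x)$ has at most $q$ nonzero entries and
$$k(x,X)=\phi(x)^TB\qquad\text{for all }x\in\mathcal X.\tag{1}$$
We call $N$ the size and $q$ the overlap. The representation is *$\varepsilon$-approximate* if (1) holds up to entrywise error $\varepsilon$.
2. An *$(N,q)$-predictor* consists of an arbitrary map $b:\mathbb R^n\to\mathbb R^N$ and, for each $x\in\mathcal X$, countably many *branches* $(S,f)$. Here $S\subset[N]$, $|S|\le q$, and $f$ is a Lipschitz function on a subset of $\mathbb R^S$. For every $x$ and $\alpha$, some branch of $x$ must satisfy $f(b(\alpha)_S)=k(x,X)\alpha$.

The design is *$(N,q)$-admissible* if it has an $(N,q)$-predictor, or has an $\varepsilon$-approximate $(N,q)$-representation for every $\varepsilon>0$.

For additive Matérn-$\nu$ kernels with half-integer $\nu$, Zou et al. (2023) obtain (1) with $N=Dn$ and $q=D(2\nu+1)$. Any representation gives
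$$\mu_n(x)=\phi(x)^T(B\alpha),\qquad s_n(x)=k(0)-\phi(x)^T(BRB^T)\phi(x).\tag{2}$$
After training, these are sums of at most $q$ and $q^2$ terms.

Predictors are more general. Consider a program that stores $N$ real numbers after unlimited processing of the data, and reads at most $q$ of them, adaptively, for each prediction. It may use arithmetic, comparisons, rounding and smooth special functions, and anything depending only on $x$ and $X$ is free. It has countably many execution paths, each computing a smooth function, so it defines a predictor.

## 3. Additive Gaussian Processes

An *exponential polynomial* is a finite sum of polynomials multiplied by exponentials $e^{\lambda\cdot t}$, $\lambda\in\mathbb C^D$. Its translates span a finite-dimensional space. An *exponential spline* is a continuous function $\mathbb R\to\mathbb C$ that consists of finitely many exponential polynomial pieces on each bounded interval.

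**Definition 2.** A covariance $k$ is *ridge-additive* if
$$k(t)=\sum_{m=1}^M e^{\mathrm i\omega_m\cdot t}\,g_m(a_m\cdot t)\tag{3}$$
for some unit vectors $a_m$, vectors $\omega_m\in\mathbb R^D$, and continuous positive definite functions $g_m:\mathbb R\to\mathbb C$.

Equivalently, $F$ is concentrated on finitely many lines $\omega_m+\mathbb Ra_m$. The GP then has the law of $\sqrt2\,\mathrm{Re}\sum_m e^{\mathrm i\omega_m\cdot x}\mathcal G_m(a_m\cdot x)$, with independent one-dimensional complex GPs $\mathcal G_m$. The case $\omega_m=0$ is the projection pursuit model (Gilboa et al. 2015), and coordinate directions give the usual additive model. The kernel $e^{-|t_1|}\cos t_2$ is an example that needs the plane waves.

**Theorem 1.** *For a continuous stationary covariance $k$ on $\mathbb R^D$, the following are equivalent.*

- *(a) The kernel has the form (3), and every $g_m$ is an exponential spline.*
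- *(b) For every bounded $\mathcal X$ there is a $q$ such that, for all $n$, every design in $\mathcal X^n$ has an exact $(qn,q)$-representation.*
- *(c) For every bounded $\mathcal X$ there are a $q$ and $N(n)\le n^{1+o(1)}$ such that, for all $n$, the $(N(n),q)$-admissible designs are dense in $\mathcal X^n$.*

**Theorem 2.** *Let $k$ be a continuous stationary covariance that is not ridge-additive. For every $\mathcal X$ and all positive integers $n$ and $q$, there is a nonempty open set of designs in $\mathcal X^n$ that are $(N,q)$-admissible only if*
$$N\ \ge\ \frac{n^{1+1/(4q^2)}}{30000\,q^4}.\tag{4}$$

The bound does not depend on the kernel, the dimension or the domain. It applies to methods that are required to work only on almost every design. If $N\le n\log^{O(1)}n$, it gives $q=\Omega(\sqrt{\log n/\log\log n})$.

**Corollary 1.** *Let $D\ge2$. Theorem 2 applies to every strictly positive definite continuous stationary covariance. It also applies to every sum of continuous stationary covariances in which one nonzero term is a function of a group of at least two coordinates and has a spectral density in those coordinates.*

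Thus one interaction term with a spectral density, as in the group-additive models of Kandasamy et al. (2015) and Rolland et al. (2018), already rules out linear size with bounded overlap. The three results are proved in Appendix E from the material of the next two sections.

## 4. Sparse Factorization

This section gives the constructions. Both use familiar prefix-sum techniques.

### 4.1. Ridge-Additive Kernels

Assume (a) of Theorem 1 and let $\mathcal X$ be bounded. Write each $g_m$ as its leftmost relevant piece plus the changes at its knots, and take real parts. On $\mathcal X-\mathcal X$ this gives a finite sum
$$k(t)=\sum_l p_l(t)\,\mathbf 1[a_l\cdot t>c_l]$$
with real exponential polynomials $p_l$. Factor $p_l(x-y)=u_l(x)^T\tilde u_l(y)$, where $u_l$ and $\tilde u_l$ take values in $\mathbb R^{q_l}$.

For each $l$, sort the design by $a_l\cdot x_j$. The condition $a_l\cdot(x-x_j)>c_l$ selects the first $i_l(x)$ points. Let $B_{l,i}$ be the $q_l\times n$ matrix whose $j$-th column is $\tilde u_l(x_j)$ if $x_j$ is among the first $i$ points, and zero otherwise. Then
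$$k(x,X)=\sum_l u_l(x)^TB_{l,i_l(x)}.$$
Stacking the $B_{l,i}$ for $i\in[n]$ gives (1) with $q=\sum_lq_l$ and $N=qn$. Hence (a) implies (b).

The indices $i_l(x)$ are found by binary search. Each $B_{l,i}-B_{l,i-1}$ has at most one nonzero column. Therefore $k(X,X)=\Phi A^{-1}W$, where $\Phi$ has rows $\phi(x_j)^T$, $A$ is banded, and $W$ has $O(n)$ nonzero entries.

### 4.2. Product Kernels

The next construction follows Bentley and Maurer (1980). It shows that $n^{1+o(1)}$ in Theorem 1 cannot be replaced by $n^{1+\varepsilon}$.

**Proposition 1.** *Let $k$ be a product of half-integer Matérn kernels, one for each of the $D$ coordinates. For every integer $h\ge1$, every design has a representation with $q=O(h^D)$ and $N=O(h^Dn^{1+D/h})$.*

*Proof.* The kernel is a sum of $2^D$ terms $p(t)\prod_{d\in I}\mathbf 1[t_d>0]$, with $p$ an exponential polynomial. Each term selects an intersection of prefixes in the coordinate orders.

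Put $\beta=\lceil(n+1)^{1/h}\rceil$ and number the ranks from $0$. By base-$\beta$ expansion, a prefix is a disjoint union of at most $h$ intervals $[i\beta^{l+1},\,i\beta^{l+1}+c\beta^l)$ with $0\le l<h$ and $0<c<\beta$. Each rank belongs to at most $h\beta$ such intervals. So each selected set is a disjoint union of at most $h^D$ boxes, and at most $n(h\beta)^D$ boxes contain a design point. Use one block of rows for each such box, as in Section 4.1. ∎

## 5. Necessity of Additive Structure

In this section $k$ is any real continuous function on $\mathbb R^D$. Positive definiteness is not used. We derive the local form of $k$ from the following assumption, and defer the proofs to Appendices A–D.

**Assumption 1.** For one triple of positive integers $(n,N,q)$ that violates (4), the $(N,q)$-admissible designs are dense in $\mathcal X^n$.

Since $N\ge1$, the assumption implies $n>q$.

### 5.1. Rank and Staircases

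Admissibility enters the argument only through one inequality.

**Lemma 1.** *Suppose the $(N,q)$-admissible designs are dense in $\mathcal X^n$. For every design $X$ of at most $n$ points and every finite $Z\subset\mathcal X$, there are sets $S(z)\subset[N]$ with $|S(z)|\le q$ such that*
$$\operatorname{rank}k(Z',X)\le\Big|\bigcup_{z\in Z'}S(z)\Big|\qquad\text{for all }Z'\subset Z.\tag{5}$$

We apply it to inputs indexed by a grid $[L]^r$. Let $\pi_j$ delete the $j$-th coordinate.

**Lemma 2.** *Let $\ell$ and $q$ be positive integers, $r=2q$ and $L=\ell^{r-1}$. Suppose the sets $S(c)\subset[N]$, $c\in[L]^r$, have size at most $q$ and satisfy $|\bigcup_{c\in C}S(c)|\ge|\pi_jC|$ for all $C\subset[L]^r$ and $j\in[r]$. Then $N\ge\ell L^{r-1}/(161q)$.*

**Definition 3.** We say that $k$ *has staircases at* $t^*$ if, for all $r\ge2$, $L\ge1$ and $\eta>0$, there are

- a function $g(t)=\sum_{\tau\in\Gamma}\gamma_\tau k(t-\tau)$, where the stencil $\Gamma$ has at most $4q^2$ points, all of norm less than $\eta$,
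- vectors $w_i(c)$, $i\in[r]$, $c\in[L]$, of norm less than $\eta$, and
- a linear order $\prec_j$ on $\pi_j[L]^r$ for each $j\in[r]$,

such that, for all $j$, $c\in[L]^r$ and $c'\in\pi_j[L]^r$, the point
$$t(j,c,c')=t^*+w_j(c_j)+\sum_{i\ne j}\big(w_i(c_i)-w_i(c'_i)\big)\tag{6}$$
satisfies $g(t(j,c,c'))\ne0$ if $c'=\pi_jc$, and $g(t(j,c,c'))=0$ if $c'\prec_j\pi_jc$.

A staircase makes a kernel matrix triangular, after column operations, in $r$ different ways. This supplies the hypothesis of Lemma 2.

**Proposition 2.** *Under Assumption 1, there is no point of $\mathcal X-\mathcal X$ at which $k$ has staircases.*

### 5.2. The Singular Set

The first step is a local version of the classical fact that finite-dimensional translation-invariant spaces consist of exponential polynomials (Anselone and Korevaar 1964).

**Lemma 3.** *Suppose $n>q$ and, for some $N$, the $(N,q)$-admissible designs are dense in $\mathcal X^n$. Every $t_0\in\mathcal X-\mathcal X$ is the center of an open ball $U\subset\mathcal X-\mathcal X$ with the following properties. The open set $\Omega$ of points of $U$ near which $k$ equals an exponential polynomial is dense in $U$. All these exponential polynomials lie in one translation-invariant space $E$ of exponential polynomials with $\dim E\le q$.*

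Call $\Sigma=U\setminus\Omega$ the singular set. It is nowhere dense, but so far otherwise arbitrary. The absence of staircases gives it a weak closure property.

**Lemma 4.** *Under Assumption 1, the singular set satisfies:*

> **(P)** *There is no sequence $t_m\in\Sigma$ with limit $t^*\in U$ such that $t_m-t_{m'}+t^*\in U\setminus\Sigma$ for all $m<m'$.*

The central step is purely geometric.

**Theorem 3.** *Let $U\subset\mathbb R^D$ be open. If $\Sigma\subset U$ is relatively closed, is nowhere dense and satisfies (P), then every point of $U$ has a neighborhood in which $\Sigma$ is covered by finitely many affine hyperplanes.*

### 5.3. Crossing Hyperplanes

The singular set alone does not separate sums from products: $e^{-|t_1|}+e^{-|t_2|}$ and $e^{-|t_1|-|t_2|}$ are both singular on the axes. For the product, however, the jump across one axis changes where it meets the other. Every such change produces staircases, which leads to the following result.

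**Theorem 4.** *Under Assumption 1, every $t_0\in\mathcal X-\mathcal X$ has a neighborhood on which*
$$k(t)=p_0(t)+\sum_{l=1}^Jp_l(t)\,\mathbf 1[a_l\cdot(t-t_0)>0]\tag{7}$$
*for some unit vectors $a_l$ and exponential polynomials $p_l$ in the space $E$ of Lemma 3.*

### 5.4. Summary

Lemma 3 alone excludes every kernel that is nowhere an exponential polynomial. The squared exponential kernel, and isotropic Matérn kernels with $D\ge2$, are of this kind. They are analytic on a connected dense open set and vanish at infinity, which no nonzero exponential polynomial does. Additive Matérn kernels whose smoothness is not a half-integer are also of this kind, since a one-dimensional Matérn kernel that is an exponential polynomial on $(0,\infty)$ has a rational spectral density.

**Table 1.** Worst-case size $N$ for a sufficiently large constant overlap $q$, as $n\to\infty$ on a bounded domain.

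| Continuous stationary covariance | Size |
|---|---|
| Form (3) with exponential splines | $O(n)$ |
| Any that is not ridge-additive | $\Omega(n^{1+1/(4q^2)})$ |
| Product of half-integer Matérn, $D\ge2$ | $\Omega(n^{1+1/(4q^2)})$ and at most $n^{1+O(q^{-1/D})}$ |
| Nowhere an exponential polynomial | no $N$ suffices |

## 6. Application to Bayesian Optimization

The upper confidence bound acquisition function is $\mu_n(x)+\beta_n\sqrt{s_n(x)}$, with a prescribed coefficient $\beta_n$. For every kernel in Theorem 1(a) and every bounded domain, (2) evaluates it after training with $O(\log n)$ comparisons and $O(1)$ further operations. Away from the hyperplanes where an index $i_l(x)$ changes, its gradient has the same cost, because only the functions $u_l$ are differentiated.

Conversely, $s_n(x)$ depends only on $x$ and $X$. Consider a program as in Section 2.2 that evaluates this acquisition function exactly, reading $q$ out of $N$ stored numbers that depend on $Y$. Subtracting $\beta_n\sqrt{s_n(x)}$ turns it into an $(N,q)$-predictor. If the kernel is continuous and stationary but not ridge-additive, such a program obeys (4) on the designs of Theorem 2. This remains true when the $N\times N$ table in (2), or any other function of the design, is supplied for free.

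## 7. Conclusion

Among continuous stationary GPs, those with exact representations of linear size and bounded overlap on every bounded domain are the finite sums of modulated one-dimensional processes with exponential spline covariances. For a kernel that is not ridge-additive, bounded overlap costs an extra power of $n$ in the worst case.

Several questions remain. First, the exponent $1/(4q^2)$ does not match Proposition 1. Second, our hard designs are clustered. They form an open set, but we do not show that a random design is hard with high probability. Third, we show that the cost of approximation must grow with the accuracy, but we give no rate, so methods of fixed accuracy are not excluded. Finally, our results do not address nonstationary kernels or the cost of training, which Zou and Ding (2024) study for additive GPs.

## Appendix A. Rank and Staircases

### A.1. Proof of Lemma 1

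Fix $Z$. Let $\mathcal M$ be the set of matrices in $\mathbb R^{Z\times n}$ whose row submatrices satisfy (5) for some choice of the sets $S(z)$. There are finitely many choices, and an upper bound on rank is a closed condition, so $\mathcal M$ is closed.

A matrix with rows $\phi(z)^TB$ belongs to $\mathcal M$: take $S(z)$ to be the support of $\phi(z)$. Hence $k(Z,X)\in\mathcal M$ if $X$ has $\varepsilon$-approximate representations for all $\varepsilon>0$.

Now suppose $X$ has a predictor. There are countably many ways to select one branch for each $z\in Z$, and each $\alpha$ is answered correctly on all of $Z$ by some selection. Suppose a selection violates (5) at $Z'$, with rank $\rho$ and a union of size $u<\rho$. For every $\alpha$ that it answers, $k(Z',X)\alpha$ lies in a fixed Lipschitz image of a subset of $\mathbb R^u$. This image has zero $\rho$-dimensional Hausdorff measure, so these $\alpha$ lie in a Lebesgue null set. Countably many null sets do not cover $\mathbb R^n$. Some selection therefore satisfies (5), and $k(Z,X)\in\mathcal M$.

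By density and the continuity of $k$, we get $k(Z,X)\in\mathcal M$ for all $X\in\mathcal X^n$. Deleting columns does not increase ranks, which covers smaller designs. ∎

### A.2. Proof of Lemma 2

Taking $C=[L]^r$ gives $N\ge L^{r-1}$, so we may assume $\ell\ge q$. Put $T=L^{r-1}/\ell$. This is an integer, $qT\le N$, and $L^r=T\ell^r$.

For a sequence $c^1,\dots,c^T$ in $[L]^r$, define
$$\Pi_j=\{\pi_jc^1,\dots,\pi_jc^T\},\qquad \bar C=\{c:\pi_jc\in\Pi_j\text{ for all }j\}.$$
Draw the sequence uniformly at random. A term different from $c$ shares at most one projection with $c$. So if $c\in\bar C$ is not a term, its $r$ projections are matched by $r$ terms with distinct indices. For a given $c$, this has probability at most $(T/L^{r-1})^r=\ell^{-r}$. Hence $\mathbb E|\bar C|\le T+L^r\ell^{-r}=2T$, and at least half of all sequences have $|\bar C|\le4T$.

We count these sequences in three stages, using $\sum_{i\le s}\binom Mi\le(eM/s)^s$ for $1\le s\le M$.

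1. The set $\mathcal S=\bigcup_iS(c^i)$ has at most $qT$ elements, so it has at most $(eN/(qT))^{qT}$ possible values.
2. It determines $C=\{c:S(c)\subset\mathcal S\}$, and $|\pi_jC|\le qT$ by hypothesis. Each $\Pi_j$ is a subset of $\pi_jC$ of size at most $T$, so it has at most $(eq)^T$ possible values.
3. The sets $\Pi_j$ determine $\bar C$, which contains every term. At most $(4T)^T$ sequences remain.

Therefore
$$\tfrac12L^{rT}\le\Big(\frac{eN}{qT}\Big)^{qT}(eq)^{rT}(4T)^T.$$
Taking $T$-th roots gives $\ell^{2q}\le8\,(eN/(qT))^q(eq)^{2q}$. Thus $N\ge T\ell^2/(8e^3q)$, and $8e^3<161$. ∎

### A.3. Proof of Proposition 2

Suppose $k$ has staircases at $t^*=z^*-y^*$, with $z^*,y^*\in\mathcal X$. Given $r$ and $L$, take the inputs and design points
$$z(c)=z^*+\sum_iw_i(c_i),\qquad y(j,c',\tau)=y^*+\tau+\sum_{i\ne j}w_i(c_i'),$$
where $\tau\in\Gamma$. For small $\eta$ they lie in $\mathcal X$. This design $X$ has at most $4q^2rL^{r-1}$ points, and
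$$\sum_\tau\gamma_\tau\,k\big(z(c)-y(j,c',\tau)\big)=g(t(j,c,c')).$$

Fix $C\subset[L]^r$ and $j$, and choose one $c\in C$ above each element of $\pi_jC$. The square matrix $g(t(j,c,c'))$, with these rows and with columns $c'\in\pi_jC$, is triangular with nonzero diagonal. Hence $\operatorname{rank}k(z(C),X)\ge|\pi_jC|$. If $4q^2rL^{r-1}\le n$, Lemma 1 gives sets $S(c)$ of size at most $q$ with
$$\Big|\bigcup_{c\in C}S(c)\Big|\ge|\pi_jC|\qquad\text{for all }C\text{ and }j.\tag{8}$$

Put $\kappa=(2q-1)^2$ and $\lambda=(n/(8q^3))^{1/\kappa}$. Since $8q^3\le8^\kappa$, we have $\lambda\ge n^{1/\kappa}/8$.

If $\lambda\ge\kappa+1$, take $\ell=\lfloor\lambda\rfloor$, $r=2q$ and $L=\ell^{r-1}$. The design has at most $8q^3\ell^\kappa\le n$ points, and $\lambda^{\kappa+1}\le e\,\ell^{\kappa+1}$. Lemma 2 gives
$$N\ge\frac{\ell^{\kappa+1}}{161q}\ge\frac{n\lambda}{1288\,e\,q^4}\ge\frac{n^{1+1/\kappa}}{30000\,q^4}.$$

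If $\lambda<\kappa+1$, then $n^{1/\kappa}\le32q^2$. Apply (8) with $r=2$ and $L=\lfloor n/(8q^2)\rfloor$, or use $N\ge1$ if this $L$ is zero. We obtain $N\ge n/(16q^2)\ge n^{1+1/\kappa}/(30000q^4)$.

In both cases (4) holds, contrary to Assumption 1. ∎

## Appendix B. The Singular Set

We use the following standard fact.

> **(F)** If a distribution on an open box is annihilated by $P_d(\partial_d)$ for nonzero polynomials $P_1,\dots,P_D$, then it is an exponential polynomial.

For smooth functions, solve the equations one variable at a time. The solutions form a fixed finite-dimensional space, so the general case follows by mollification.

### B.1. Proof of Lemma 3

*Step 1: local dependence.* Let $X=(y_0,\dots,y_q)\in\mathcal X^{q+1}$ and let $V\subset\mathcal X$ be an open ball. We claim that the functions $k(\cdot-y_j)$ are linearly dependent on some open ball inside $V$.

Otherwise, for each proper subspace of $\mathbb R^{q+1}$, the points $x\in V$ with $k(x,X)$ in that subspace form a relatively closed, nowhere dense set. We can then choose $z_1,z_2,\dots$ successively so that each row $k(z_i,X)$ avoids all spans of at most $q$ earlier rows. Any $q+1$ of these rows are independent. Among more than $q2^N$ points, $q+1$ have the same set $S(z)$, which contradicts (5).

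*Step 2: density.* Given a nonempty open subset of $\mathcal X-\mathcal X$, choose open balls $V,W\subset\mathcal X$ with $V-W$ inside it. For each rational ball $V'\subset V$, the tuples in $W^{q+1}$ whose functions are dependent on $V'$ form a relatively closed set. By Step 1 these sets cover $W^{q+1}$. By Baire's theorem, one of them contains a product $W_0\times\dots\times W_q$ of open balls.

Let $E_j$ be the span of the functions $k(\cdot-y)|_{V'}$, $y\in W_j$. If every $E_j$ had dimension greater than $q$, we could choose an independent tuple successively. So some $E_j$ has dimension at most $q$.

Let $\psi$ be a test function supported in $W_j$. For each coordinate $d$, the $q+1$ functions $\partial_d^i(k*\psi)=k*\partial_d^i\psi$, $0\le i\le q$, restrict to elements of $E_j$. Hence $P_\psi(\partial_d)(k*\psi)=0$ on $V'$, for a polynomial $P_\psi$ of degree at most $q$ whose coefficient vector has norm one. Let $\psi$ run through an approximate identity at a point $y\in W_j$, and pass to a subsequence along which $P_\psi$ converges. This gives $P_d(\partial_d)k=0$ on $V'-y$, with $P_d\ne0$. By (F), $k$ is an exponential polynomial on an open subset of $V-W$.

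*Step 3: a common space.* Choose $z_0\in\mathcal X$ and a ball $U$ centered at $t_0$ with $z_0-U\subset\mathcal X$. For $t\in\Omega$, let $p_t$ be the exponential polynomial that equals $k$ near $t$. Let $E$ be the span of the functions $p_t(t+\cdot)$, $t\in\Omega$.

Suppose $q+1$ of these functions were independent. By analyticity they would be independent on every ball. The corresponding design points $z_0-t$ would then contradict Step 1 on a small ball around $z_0$. So $\dim E\le q$.

Finally, $t'\mapsto p_t(t'+\cdot)$ is an analytic map into a finite-dimensional space. Its values lie in $E$ for $t'$ near $t$, and hence for all $t'$. Thus $E$ is translation invariant and contains every $p_t$. ∎

### B.2. Difference Operators

For a direction $v$, let $\lambda_1,\dots,\lambda_s$ be the eigenvalues of $\partial_v$ on $E$, with multiplicity, where $s=\dim E\le q$. Let $T_uf=f(\cdot-u)$, and define
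$$P_v(\partial_v)=\prod_{i=1}^s(\partial_v-\lambda_i),\qquad \Delta_{h,v}=\prod_{i=1}^s\big(I-e^{h\lambda_i}T_{hv}\big).\tag{9}$$
Both operators annihilate $E$, by the Cayley–Hamilton theorem. The value $\Delta_{h,v}f(t)$ is a combination of $f(t-ihv)$, $0\le i\le s$, with coefficient $1$ at $i=0$. As $h\to0$, $h^{-s}\Delta_{h,v}k\to P_v(\partial_v)k$ in the sense of distributions.

### B.3. Proof of Lemma 4

By (F), $\Sigma$ is the union, over the coordinate directions $v$, of the supports in $U$ of the distributions $P_v(\partial_v)k$. Suppose a sequence violates (P). Passing to a subsequence, we may assume that it lies in one of these supports, with direction $v$. Put $w_m=t_m-t^*$. Then $w_m\to0$, and $t^*+w_m-w_{m'}\in\Omega$ for $m<m'$.

Fix $r$, $L$ and $\eta$. Since $\Omega$ is open, we can successively select and relabel terms $w_1,\dots,w_{rL}$, all of norm less than $\eta$, so that
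$$t^*+w_m-w_{m'}+u\in\Omega\tag{10}$$
whenever $m<m'$ and $u$ is a signed sum of at most $2r$ selected terms with indices greater than $m'$. Set $w_i(c)=w_{(i-1)L+c}$.

To define $\prec_j$, let $i\ne j$ be the smallest index with $c_i'\ne c_i$. Declare $c'\prec_j\pi_jc$ in the following two cases:

- $i<j$ and $c_i'>c_i$;
- $i>j$ and $c_i'<c_i$.

This is a lexicographic linear order. Cancel equal terms in (6) and list the rest by increasing index. In the first case the list begins with $+w_i(c_i),\,-w_i(c_i')$. In the second it begins with $+w_j(c_j),\,-w_i(c_i')$. By (10), $t(j,c,c')\in\Omega$ whenever $c'\prec_j\pi_jc$.

These are finitely many open conditions. So there is a $\delta>0$ such that, after each $w_m$ is moved by less than $\delta$, its norm is still below $\eta$ and each of these points is the center of a $\delta$-ball in $\Omega$.

Each $t^*+w_m$ lies in the support of $P_v(\partial_v)k$. Hence, for all small $h$, the function $g=\Delta_{h,v}k$ is not identically zero on any of the $rL$ balls of radius $\delta$ around these points. Fix such an $h$ with $qh<\min(\delta,\eta)$, and move each $w_m$ by less than $\delta$ so that $g(t^*+w_m)\ne0$.

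If $c'=\pi_jc$, then $t(j,c,c')=t^*+w_j(c_j)$, where $g\ne0$. If $c'\prec_j\pi_jc$, the stencil at $t(j,c,c')$ lies in a ball on which $k$ equals a single element of $E$, so $g=0$ there. The stencil has at most $q+1$ points. Thus $k$ has staircases at $t^*$, contrary to Proposition 2. ∎

## Appendix C. Proof of Theorem 3

Call a point *good* if it has a neighborhood as in the theorem. We use induction on $D$. For $D=0$, a nowhere dense set is empty. Let $D\ge1$, and translate so that the point under consideration is $0$.

For a unit vector $v$ and $0<\delta<1$, define the open convex set
$$C(v,\delta)=\{sw:\ 0<s<\delta,\ |w-v|<\delta\}.$$
Call $t\in\Sigma$ *$v$-exposed* if $t-C(v,\varepsilon)\subset U\setminus\Sigma$ for some $\varepsilon>0$.

*Step 1: for each $v$, some $C_v=C(v,\delta)\subset U$ contains no $v$-exposed point.* Otherwise, successively choose $v$-exposed points $t_m\in C(v,\delta_m)$, with parameters $\varepsilon_m$, such that $\delta_m\to0$ and $\delta_{m'}\le\varepsilon_m$ for $m<m'$. Then $t_m\to0$ and $t_m-t_{m'}\in U\setminus\Sigma$ for $m<m'$. This contradicts (P).

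*Step 2: if $t\in\Sigma\cap C_v$, $\tau>0$ and $t-\tau v\in C_v$, then $t-\tau v\in\Sigma$.* This is a special case of Nagumo's (1942) invariance principle, and we give a direct proof. Suppose $t-\tau v\notin\Sigma$. For $0\le s\le\tau$, let $K_s$ be the closed ball with center $t-(\tau-s)v$ and radius $\varepsilon(\tau-s)$. For small $\varepsilon>0$ we have $K_0\subset C_v\setminus\Sigma$, and all $K_s$ lie in $C_v$ by convexity.

Since $K_\tau=\{t\}$, compactness gives a first $s_0>0$ at which $K_{s_0}$ meets $\Sigma$, say at $t'$. If $0<s\le s_0$ and $|w-v|\le\varepsilon$, the triangle inequality gives $t'-sw\in K_{s_0-s}$. This ball misses $\Sigma$. So $t'\in C_v$ is $v$-exposed, contrary to Step 1.

*Step 3: every $t\in C_v$ is good.* Choose $\tau>0$ with $t-\tau v\in C_v$, and let $H$ be the hyperplane through $t-\tau v$ orthogonal to $v$. The set $\Sigma\cap H\cap C_v$ is relatively closed in $H\cap C_v$ and inherits (P). It is nowhere dense in $H$, since otherwise Step 2 would put an open cylinder inside $\Sigma$.

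By induction, this set is covered near $t-\tau v$ by finitely many hyperplanes $H_i$ of $H$. By Step 2, orthogonal projection onto $H$ maps the points of $\Sigma$ near $t$ to points of $\Sigma$ near $t-\tau v$. Hence the hyperplanes $H_i+\mathbb Rv$ cover $\Sigma$ near $t$.

*Step 4: $0$ is good.* By compactness of the unit sphere, finitely many sets $C_v$ cover a punctured ball $U_0$ around $0$. All points of $U_0$ are therefore good.

Call $t\in\Sigma$ *flat* if, in some ball around $t$ contained in $U$, the set $\Sigma$ lies in a single hyperplane $H_t$. Flat points are dense in $\Sigma\cap U_0$. Indeed, take a minimal cover of $\Sigma$ by hyperplanes in a small ball that meets $\Sigma$. Some point of $\Sigma$ in that ball belongs to just one of them, and this point is flat.

Suppose $0$ is not good. Then, outside any finite union of hyperplanes, there are points of $\Sigma\cap U_0$ arbitrarily close to $0$, and hence flat ones. Successively choose flat points $t_m\to0$ such that, for all $m<m'$,

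- $t_{m'}$ is outside the linear hyperplane $H_{t_m}-t_m$, and
- $|t_{m'}|$ is less than the radius of the ball in which $t_m$ is flat.

Then $t_m-t_{m'}$ lies in that ball but not in $H_{t_m}$, so it lies in $U\setminus\Sigma$. This contradicts (P). ∎

## Appendix D. Proof of Theorem 4

By Lemma 3, Lemma 4 and Theorem 3, we can shrink $U$ so that $\Sigma$ is covered by finitely many distinct hyperplanes $H_l=\{t:a_l\cdot(t-t_0)=0\}$. They cut $U$ into convex open cells, and on each cell $k$ equals one element of $E$.

The other hyperplanes cut $H_l\cap U$ into relatively open *facets*. The *jump* at a facet is the element of $E$ on its positive side minus the element on its negative side.

Suppose that, for each $l$, all facets of $H_l$ have the same jump $p_l$. Then $k-\sum_lp_l\mathbf 1[a_l\cdot(t-t_0)>0]$ is given by the same element of $E$ on adjacent cells, and hence by one element $p_0$ on all cells. Since $k$ is continuous, $p_l$ vanishes on $H_l$. Both sides of (7) are then continuous, so (7) holds throughout $U$. It remains to exclude unequal jumps, which can occur only if $D\ge2$.

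*Step 1: a corner.* If the jumps along some $H_l$ are not all equal, they differ on two facets that are adjacent across a relatively open subset $G$ of a $(D-2)$-dimensional affine subspace. Shrink $G$ so that each hyperplane either contains it or misses it. Let $v_1$ be a unit vector parallel to $H_l$ and orthogonal to $G$, and let $v_2=a_l$.

Let $p\ne0$ be the jump on the side of $v_1$ minus the jump on the side of $-v_1$. The planes $\{t^*+s_1v_1+s_2v_2\}$, $t^*\in G$, fill an open set. So we can fix $t^*\in G$ such that $p$ is not identically zero on its plane.

In this plane, $H_l$ is the line $s_2=0$, and the other hyperplanes through $t^*$ are different lines through the origin. For small $\delta>0$, the region
$$Q=\{0<|s_2|<\delta|s_1|,\ |s_1|<\delta\}$$
therefore meets no hyperplane. Each of its four components lies in a cell. Consequently, on $Q$,
$$k=f_0+f_1\mathbf 1[s_1>0]+f_2\mathbf 1[s_2>0]+p\,\mathbf 1[s_1>0,\ s_2>0]\tag{11}$$
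with $f_0,f_1,f_2\in E$.

*Step 2: the staircase points.* Fix $r$ and $L$. Put $\Lambda=L+1$ and $M=\Lambda^{r+1}$. For $h>0$, let
$$w_i(c)=c\,\big(h\Lambda^iv_1+h^2\Lambda^{r-i}v_2\big).$$
The point (6) has coordinates
$$s_1=h\sum_id_i\Lambda^i,\qquad s_2=h^2\sum_id_i\Lambda^{r-i},$$
where $d_j=c_j>0$ and $d_i=c_i-c_i'$ for $i\ne j$. Since $|d_i|\le L$, the sign of $s_1$ is that of the last nonzero $d_i$, and the sign of $s_2$ is that of the first. Both $s_1/h$ and $s_2/h^2$ are nonzero integers of absolute value less than $M$.

Define $\prec_j$ by scanning the indices in the order $r,r-1,\dots,j+1,1,2,\dots,j-1$. Declare $c'\prec_j\pi_jc$ if $c_i'>c_i$ at the first disagreement $i$. In that case $s_1<0$ if $i>j$, and $s_2<0$ if $i<j$. If $c'=\pi_jc$, both coordinates are positive.

*Step 3: the stencil.* Let $g=\Delta_{hM,v_1}\Delta_{h^2M,v_2}k$. Its stencil has at most $(q+1)^2\le4q^2$ points. In evaluating $g$ at a point (6), we evaluate $k$ only where $s_1/h$ and $s_2/h^2$ are nonzero integers of absolute value at most $(q+1)M$. For small $h$ all these points lie in $Q$, so (11) applies.

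The operator in direction $v_1$ annihilates the first and third terms of (11). The operator in direction $v_2$ annihilates the second. In the last term, every stencil point other than the unshifted one has a negative coordinate. Hence
$$g=p\,\mathbf 1[s_1>0,\ s_2>0]$$
at all points (6).

The signs and the membership in $Q$ persist under small perturbations of the vectors $w_i(c)$ within the plane. Since $p$ is analytic and not identically zero there, we can perturb them so that $p(t^*+w_i(c))\ne0$ for all $i$ and $c$. As $h$ can be arbitrarily small, $k$ has staircases at $t^*$. This contradicts Proposition 2. ∎

## Appendix E. Proofs of the Main Results

### E.1. Proof of Theorem 2

We show that a covariance satisfying Assumption 1 is ridge-additive. This suffices. Admissibility is monotone in $N$, so we need only consider the largest $N$ violating (4), if there is one. For a kernel that is not ridge-additive, the designs admissible for this $N$ are then not dense.

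For $D=1$ every covariance is ridge-additive, so let $D\ge2$. Apply Theorem 4 at $t_0=0$, adding a zero term if necessary so that $J\ge1$. For each $l$, fix a basis $\mathcal B_l$ of $a_l^\perp$. If $v\in\mathcal B_l$, the operator $P_v(\partial_v)$ of (9) annihilates both $p_0$ and $p_l\mathbf 1[a_l\cdot t>0]$. So, for any choice of $v_l\in\mathcal B_l$, the operator $\prod_lP_{v_l}(\partial_{v_l})$ annihilates $k$ near $0$. Its symbol is
$$\Theta(\xi)=\prod_lP_{v_l}(\mathrm i\,v_l\cdot\xi).$$

The differential operator with symbol $|\Theta|^2$ also annihilates $k$ near $0$. Let $\psi_\varepsilon$ be a smooth approximate identity with shrinking supports and $\hat\psi_\varepsilon\ge0$. Apply this operator to $k*\psi_\varepsilon$ and evaluate at $0$. For small $\varepsilon$,
$$\int|\Theta(\xi)|^2\,\hat\psi_\varepsilon(\xi)\,dF(\xi)=0.$$
Since $\hat\psi_\varepsilon\to1$ pointwise, Fatou's lemma gives $\int|\Theta|^2dF=0$. Thus $\Theta$ vanishes on the support of $F$, for every choice of the $v_l$.

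For each $\xi$ in this support, there must then be an $l$ such that $P_v(\mathrm i\,v\cdot\xi)=0$ for all $v\in\mathcal B_l$. Otherwise we could choose every factor of $\Theta(\xi)$ to be nonzero. These equations leave finitely many values for the projection of $\xi$ onto $a_l^\perp$. Hence $F$ is supported on finitely many lines. Splitting $F$ among them gives (3). ∎

### E.2. Proof of Theorem 1

Section 4.1 shows that (a) implies (b), and (b) clearly implies (c).

Assume (c). For each bounded $\mathcal X$, Assumption 1 holds for all large $n$. By Theorem 4, $k$ has the form (7) near every point of $\mathbb R^D$. By Section E.1, it has the form (3) with distinct lines $\omega_m+\mathbb Ra_m$. It remains to show that each $g_m$ is an exponential spline.

Fix $m$. For each other line, choose an affine function that vanishes on it but not identically on the $m$-th line, and let $\Theta_m$ be the product of these functions. The polynomial $\theta(\lambda)=\Theta_m(\omega_m+\lambda a_m)$ is nonzero. As distributions,
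$$\Theta_m(-\mathrm i\partial)\,k(t)=e^{\mathrm i\omega_m\cdot t}\,\tilde g(a_m\cdot t),\qquad\text{where }\tilde g=\theta(-\mathrm i\,d/ds)\,g_m.\tag{12}$$

Let $s_0\in\mathbb R$ and $t_0=s_0a_m$. Choose $w$ with $a_m\cdot w=1$ that is parallel to none of the hyperplanes in (7) at $t_0$. For small $s\ne0$, the left side of (12) is an exponential polynomial near $t_0+sw$. So $\tilde g$ is an exponential polynomial near $s_0+s$.

By analyticity, $\tilde g$ is a single exponential polynomial on each of $(s_0-\delta,s_0)$ and $(s_0,s_0+\delta)$, for some $\delta>0$. On each of these intervals, $g_m$ is therefore annihilated by a nonzero differential operator with constant coefficients, and is itself an exponential polynomial. Since $s_0$ was arbitrary, compactness shows that $g_m$ has finitely many pieces on each bounded interval. ∎

### E.3. Proof of Corollary 1

Suppose $k$ has the form (3) and $D\ge2$. Choose nonzero vectors $v_m\perp a_m$. The operator $\prod_m(I-e^{\mathrm i\omega_m\cdot v_m}T_{v_m})$ annihilates $k$. It is a finite combination of translations, and it is nonzero because its symbol is a product of nonzero analytic functions. So finitely many distinct translates of $k$ are linearly dependent, and $k$ is not strictly positive definite.

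In the second case, $F$ dominates a nonzero measure that has a density on a coordinate subspace of dimension at least two. That measure gives zero mass to every line, so $F$ is not concentrated on finitely many lines. ∎
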